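\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\HHH}{\mathcal{H}}

\title{Testing for concept shift when labels react to objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Label-conditional conformal martingales are designed to detect concept shift
  while ignoring the behaviour of the labels.
  This note asks how much evidence they can find in $n$ steps
  when there is no concept shift but each label may depend on the earlier objects.
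  With $K\ge2$ classes, no useful martingale remains a martingale under such feedback.
  For general conformity measures the spurious evidence is $K^{n+o(n)}$ in the worst case.
  Our main result is that for inductive conformity measures it is $e^{o(n)}$ in probability,
  uniformly over all forms of feedback and all ways of betting.
  If, in addition, the bets are linear, the worst case is exactly $n^{K/2+o(1)}$.
\end{abstract}

\section{Introduction}

In online testing, evidence against a hypothesis is measured
by the capital of a gambler whose bets would be fair if the hypothesis were true.
Vovk \cite{V} applied this approach to classification problems in which labels $Y$ cause objects $X$.
In these problems \emph{concept shift} is a change in the distribution of $X$ given $Y$.
His detectors, label-conditional conformal martingales,
rank each new object within its own class
and bet against the resulting single stream of p-values.

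An attraction of these martingales, stressed in \cite[Remark~1]{V},
is that the labels need not be anything like IID.
They may, for example, spell out a handwritten English text.
But the text must not react to the handwriting.
A writer who repeats a character because it came out badly violates the assumptions of \cite{V},
although the distribution of each character never changes.
So does a clinic that decides which group of patients to examine next
after seeing the symptoms of earlier patients.
We call any dependence of labels on earlier objects \emph{feedback}.
Our question is how much evidence for concept shift can be produced by feedback alone.

The answers are stated in Section~\ref{sec:theory}.
The largest possible rate of growth is $\log K$ per observation, where $K$ is the number of classes.
The rate drops to zero when the conformity score of an observation is a fixed function of that observation,
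as it is when a previously trained predictor is being monitored.
Even then the martingale can be driven to infinity almost surely,
and for linear bets we find the exact polynomial exponent.
Section~\ref{sec:examples} describes the two kinds of feedback that attain our bounds.

The closest earlier work concerns filtrations.
Ramdas et al.\ \cite{RRLK} show that test supermartingales for binary exchangeability
are powerless in the filtration generated by the data.
Conformal martingales escape this by using a smaller filtration (see \cite{forgetting});
our Proposition~\ref{prop:none} shows that under feedback no filtration provides such an escape for martingales.
Choe and Ramdas \cite{CR} show that a conformal martingale can be inflated
by a stopping rule that sees the data, and that a logarithmic correction repairs this.
A stopping rule cannot increase the probability that a threshold is ever crossed,
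whereas feedback can increase it to~1.

Nair and Janson \cite{NJ} construct batch tests of stationarity for adaptively collected data,
assuming that the rule of collection is known.
Weighted conformal martingales are studied in \cite{WATCH},
and Han et al.\ \cite{HQLL} document false alarms
caused by overlapping forecast targets and by adaptation of the monitored model.
To our knowledge, the size of the spurious evidence caused by feedback in the labels
has not been studied.

\section{Theory}
\label{sec:theory}

We follow the terminology of \cite{V}.
Observations $z=(x,y)$ have objects in a measurable space $\mathbf{X}$ with measurable singletons
and labels in $\{1,\dots,K\}$, where $K\ge2$ is fixed.
Logarithms are natural.

A \emph{conformity measure} measurably assigns scores $\alpha_1,\dots,\alpha_n\in\R$
to observations $z_1,\dots,z_n$,
so that permuting the observations permutes the scores in the same way.
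It is \emph{inductive} \cite{retrain} if $\alpha_i=A(z_i)$ for a fixed function $A$.
Let $Z_n=(X_n,Y_n)$, $n=1,2,\dots$, be random observations,
and let $\tau_1,\tau_2,\dots$ be uniform in $[0,1]$,
independent of each other and of the observations.
The $n$th \emph{p-value} is
\[
  P_n
  :=
  \frac
  {|\{i\le n: Y_i=Y_n,\ \alpha_i<\alpha_n\}|+\tau_n|\{i\le n: Y_i=Y_n,\ \alpha_i=\alpha_n\}|}
  {|\{i\le n: Y_i=Y_n\}|},
\]
with the scores computed from $Z_1,\dots,Z_n$.
A \emph{betting martingale} is a nonnegative measurable function $F$ on finite sequences in $[0,1]$
that equals 1 on the empty sequence and satisfies
$\int_0^1F(u_1,\dots,u_{n-1},u)\,\mathrm{d}u=F(u_1,\dots,u_{n-1})$.
The process
\[
  S_n:=F(P_1,\dots,P_n)
\]
is a \emph{label-conditional conformal martingale}.
We keep this name even when $S$ fails to be a martingale.

Let us say that the observations are \emph{concept-stable}
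if there are probability measures $Q_1,\dots,Q_K$ on $\mathbf{X}$ such that, for all $n$,
the conditional distribution of $X_n$ given $Z_1,\dots,Z_{n-1},Y_n$ is $Q_{Y_n}$.
The conditional distributions of $Y_n$ given $Z_1,\dots,Z_{n-1}$ are unrestricted;
we call them the \emph{policy}.
If the policy ignores the objects, in particular if the labels are deterministic,
the p-values are independent and uniform in $[0,1]$ \cite[Proposition~1]{V}
(a special case of \cite[Theorem~8.1]{ALRW}).

One might hope for another construction that works for all policies.
There is none, even if the process is only required to be a martingale in its own filtration.

\begin{proposition}\label{prop:none}
  Let $M_0=1$ and let $M_n$ be a measurable function of $Z_1,\dots,Z_n$
  and of a random element $\omega$ that has a fixed distribution and is independent of the observations.
  Suppose $M$ is a martingale in its own filtration whenever the observations are concept-stable.
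  Then it is a martingale in its own filtration under every distribution of the observations.
\end{proposition}

See Appendix~\ref{app:none} for the proof.
The rest of the note measures how badly the martingale property can fail.

We will use the stack representation familiar from bandit theory \cite[Section~4.6]{LS}.
For each class $k$ there is a \emph{stack} of \emph{entries} $(X_{k,i},\tau_{k,i})$, $i=1,2,\dots$,
where $X_{k,i}\sim Q_k$, $\tau_{k,i}$ is uniform, and all these variables are independent.
The $i$th occurrence of label $k$ reveals the $i$th entry of stack $k$.
Let $N_k(n)$ be the size of class $k$ after $n$ steps, and $N(n):=(N_1(n),\dots,N_K(n))$.
Let $\FFF_n$ be generated by the entries revealed in the first $n$ steps
and by all the internal random numbers of the policy.
Then $Y_{n+1}$ is $\FFF_n$-measurable,
and given $\FFF_n$ the unrevealed entries are independent and have their original distributions.

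\begin{theorem}\label{thm:general}
  For concept-stable observations,
  every label-conditional conformal martingale satisfies $\Expect S_n\le K^n$ and
  \[
    \limsup_{n\to\infty}\frac{\log S_n}{n}\le\log K
    \quad\text{a.s.}
  \]
  There are concept-stable observations and a label-conditional conformal martingale
  for which $(\log S_n)/n\to\log K$ a.s.
\end{theorem}

The upper bound is immediate.
For each fixed $y\in\{1,\dots,K\}^n$, let $S_n^y$ be computed from the stacks using the labels $y$.
Then $\Expect S^y_n=1$ and $S_n\le\sum_yS_n^y$,
and it remains to apply Markov's inequality and the Borel--Cantelli lemma.
The matching example is given in Section~\ref{sec:examples}.

In that example each score depends on all the observations.
Our main result says that some dependence on other observations is necessary for exponential growth.
Let $\Delta_n$ be the supremum,
over all object spaces, inductive conformity measures, and concept-stable observations with $K$ classes,
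of the Kullback--Leibler divergence of the distribution of $(P_1,\dots,P_n)$
from the uniform distribution on $[0,1]^n$.

\begin{theorem}\label{thm:inductive}
  For each $K$, $\Delta_n/n\to0$ as $n\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:inductive}.

\begin{corollary}\label{cor:inductive}
  Uniformly over concept-stable observations, inductive conformity measures, and betting martingales,
  $\Expect\log S_n\le o(n)$ and, for each $c>0$,
  \[
    \Prob\Bigl(\max_{t\le n}S_t\ge e^{cn}\Bigr)\le\frac{\Delta_n+\log2}{cn}\to0.
  \]
\end{corollary}

Indeed, $\Expect\log S_n\le\Delta_n$ by Gibbs' inequality.
The displayed event has probability at most $e^{-cn}$ for uniform p-values, by Ville's inequality,
and the second claim is the data processing inequality for its indicator.

\begin{remark}
  The p-values are not close to uniform given the past.
  Suppose the scores are uniform in $[0,1]$ and the current class has $m$ earlier members.
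  The conditional density of the next p-value is a step function
  whose values are $m+1$ times the spacings between their scores.
  Its expected divergence from the uniform density tends to
  $\int_0^\infty x e^{-x}\log x\,\mathrm{d}x\approx0.42$.
  So the policy knows enough to win exponentially fast,
  and it makes one choice out of $K$ at each step.
  Theorem~\ref{thm:inductive} says that these choices cannot pass any positive rate of gain on to the gambler.
\end{remark}

A betting martingale is \emph{linear} if it has the form
\[
  F(u_1,\dots,u_n)=\prod_{i=1}^n\bigl(1+\lambda_i(u_i-1/2)\bigr),
  \qquad
  \lambda_i=\lambda_i(u_1,\dots,u_{i-1})\in[-2,2].
\]
This class is closed under mixing and contains the Simple Jumper of \cite{retrain}.

\begin{theorem}\label{thm:linear}
  For concept-stable observations, an inductive conformity measure, and a linear betting martingale,
  \[
    \limsup_{n\to\infty}\frac{\log S_n}{\log n}\le\frac K2
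    \quad\text{a.s.}
  \]
  There is a linear betting martingale such that,
  whenever the score has a continuous distribution in each class,
  some policy gives $(\log S_n)/\log n\to K/2$ a.s.
\end{theorem}

The proof is in Appendix~\ref{app:linear}.
With a single class there is no feedback, and $S$ is bounded a.s.
So the exponent jumps from 0 to 1 when a second class is added,
and grows by $1/2$ with each further class.

In Theorems~\ref{thm:inductive} and~\ref{thm:linear} we may and will assume
that the scores $U_{k,i}:=A(X_{k,i},k)$ are uniform in $[0,1]$.
To see this, attach to each object an independent uniform number ignored by the policy,
use it to break ties, and apply the probability integral transform within each class.
If $e$ observations of the current class share the $n$th score
and the $n$th observation gets rank $r$ among them,
this replaces $\tau_n$ by $(r-1+\tau_n)/e$.
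Given the original observations, these numbers are again independent and uniform,
since sequential ranks are.
After this reduction $P_n=p_{Y_n,N_{Y_n}(n)}$, where the variables
\begin{equation}\label{eq:stack-p}
  p_{k,i}:=\frac{|\{j<i:U_{k,j}<U_{k,i}\}|+\tau_{k,i}}{i}
\end{equation}
are independent and uniform in $[0,1]$.
All that the policy does is interleave $K$ perfectly valid streams.

\begin{remark}\label{rem:repair}
  Proposition~\ref{prop:none} does not rule out valid alarms.
  Suppose each score depends only on the observations in its own class,
  as for inductive measures and the same-class measure of \cite{V}.
  Run a separate betting martingale on each stack.
  Their suprema are independent and obey Ville's inequality.
  By Fisher's rule for combining p-values,
  the product of these martingales ever reaches $c>1$ with probability at most
  $c^{-1}\sum_{j<K}(\log c)^j/j!$, under any policy.
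  The use of suprema here is in the spirit of \cite{CR}.
\end{remark}

\section{Examples}
\label{sec:examples}

Our first example completes the proof of Theorem~\ref{thm:general}.
Let every $Q_k$ be uniform on $[0,1)$, and write $\langle x\rangle$ for the fractional part of $x$.
Choose $Y_1$ uniformly and set
\[
  T_n:=\langle X_1+\dots+X_n\rangle,
  \qquad
  Y_{n+1}:=1+\lfloor KT_n\rfloor.
\]
The $T_n$ are independent and uniform.
Therefore the labels are IID, the objects are IID, and all $Z_n$ have the same distribution.
Use the conformity measure
\[
  \alpha_i:=\Bigl\langle\sum_{j\ne i}x_j-\frac{y_i-1}{K}\Bigr\rangle.
\]
At step $n\ge2$ we have $\alpha_n=T_{n-1}-(Y_n-1)/K<1/K$.
For $i$ in the same class, $\alpha_i<\alpha_n$ means that $X_i$ lies in a certain arc of length $\alpha_n$
of the circle $[0,1)$.
The Glivenko--Cantelli theorem for each stack gives $P_n-\alpha_n\to0$ a.s.,
and so $\limsup P_n\le1/K$.

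Put $b_j:=1/K+2^{-j}$ and mix the betting martingales $\prod_{i=m}^n(1_{u_i\le b_j}/b_j)$,
$j,m\ge1$, with weights $2^{-j-m}$.
Then $\liminf(\log S_n)/n\ge-\log b_j$ for every $j$, as required.
Even the constant linear bet $3/2-u$ grows exponentially in this example.

Our second example attains the exponent in Theorem~\ref{thm:linear}.
Set
\[
  V_{k,m}:=\frac1m\sum_{i=1}^m\Bigl(U_{k,i}-\frac12\Bigr),
  \qquad
  V(n):=\bigl(V_{k,N_k(n)}\bigr)_{k=1}^K.
\]
By \eqref{eq:stack-p},
\begin{equation}\label{eq:bias}
  \mu_{k,m}:=\Expect\Bigl(p_{k,m+1}-\frac12\Bigm|U_{k,1},\dots,U_{k,m}\Bigr)=-\frac{m}{m+1}V_{k,m}.
\end{equation}
A gambler who knew $V(n)$ could exploit this bias.
The p-values nearly determine the increments of $V$ when the labels are known,
but they do not reveal its starting value.
The policy will steer the unknown part onto a coarse lattice, where it can be guessed.
The steering is a version of reflection coupling \cite{LR}.

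Let $e_1,\dots,e_K$ be the standard basis of $\R^K$, with indices and labels read modulo $K$.
The vectors $v_i:=e_i/2-e_{i+1}$ also form a basis,
since $1/2$ is not an eigenvalue of the cyclic shift.
Put $t_r:=\lceil\exp(1.5^r)\rceil$ and fix a large $r_0$.

We first define a deterministic \emph{nominal schedule} of labels.
It begins by bringing all class sizes to $t_{r_0}$.
\emph{Epoch} $r\ge r_0$ starts at time $Kt$ with all sizes equal to $t:=t_r$, and has three parts.
\begin{itemize}
\item
  For $i=1,\dots,K$, carry out \emph{stage} $i$.
  Raise the sizes of classes $i$ and $i+1$ to $2\cdot4^it$ and $4^it$, respectively.
  Then, for $j=4^it+1,\dots,2\cdot4^it$, play \emph{round} $j$, which consists of the labels $i,i,i+1$.
\item
  Raise all sizes to $4^{K+1}t$.
\item
  Cycle through $1,\dots,K$ until all sizes are $t_{r+1}$.
  This is the \emph{betting phase}.
\end{itemize}
The policy departs from this schedule only by \emph{swapping} some rounds,
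that is, by playing $i,i+1,i$ instead.

Let $p^\circ_{k,i}$ be \eqref{eq:stack-p} with $1/2$ in place of $\tau_{k,i}$.
The policy maintains a vector $\Gamma=\sum_i\gamma_iv_i$.
It is set to $V(Kt)$ at the start of the epoch and changes only after swapped rounds:
swapping round $j$ of stage $i$ increases $\gamma_i$ by
\begin{equation}\label{eq:step}
  (p^\circ_{i,2j}-p^\circ_{i+1,j})/j.
\end{equation}
Let $h:=1/(\sqrt t\log t)$.
A round of stage $i$ is swapped if and only if
the current distance from $\gamma_i$ to $h\mathbb{Z}$ exceeds $1/t$.
Thus each stage has at most one switch from swapped to nominal rounds,
and the first $n$ labels are determined by $O(\log\log n)$ switching times.

The gambler ignores the swaps and computes, within each epoch,
\begin{equation}\label{eq:V-hat}
  \hat V(n):=\sum_{s=Kt+1}^n\frac{P_s-1/2}{\bar N_s}\,e_{\bar Y_s},
\end{equation}
where $\bar Y_s$ is the nominal label and $\bar N_s$ is the nominal size of its class after step $s$.
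There are no bets outside the betting phase.
When this phase begins, after step $n_1$ say, the capital is split equally between the \emph{candidates}
\begin{equation}\label{eq:list}
  q\in\sum_{i=1}^Kh\mathbb{Z}v_i
  \quad\text{with}\quad
  \|\hat V(n_1)+q\|\le\frac{\log t}{\sqrt t}.
\end{equation}
At step $n$ candidate $q$ makes the linear bet whose coefficient is
the $\bar Y_n$th standard coordinate of $-12(\hat V(n-1)+q)$, truncated to $[-1,1]$.
At the end of the epoch the accounts are merged.
This defines a linear betting martingale, which is analysed in Appendix~\ref{app:linear}.

\section{Conclusion}

Feedback can make a label-conditional conformal martingale report a concept shift that does not exist.
For general conformity measures the report can be exponentially strong.
For inductive ones it cannot, but any fixed threshold can be crossed with probability one.
When feedback is suspected, Remark~\ref{rem:repair} gives a reason to keep the classes in separate accounts.

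Two questions remain open.
For inductive measures and unrestricted bets,
our results only place the worst case between $n^{K/2+o(1)}$ and $e^{o(n)}$.
And the nearest-neighbour measures used in the experiments of \cite{V} are not inductive,
so for them we have only the upper bound of Theorem~\ref{thm:general}.

\appendix
\section{Proof of Proposition~\ref{prop:none}}
\label{app:none}

We first show that a measurable real function $g(z_1,\dots,z_n)$ vanishes identically
if it has mean zero under all concept-stable distributions with finitely supported $Q_1,\dots,Q_K$.
We use induction on $n$, the case $n=0$ being trivial.

Fix a history $\sigma=(z_1,\dots,z_{n-1})$ and labels $k\ne l$.
Take finitely supported class distributions with $Q_{y_i}(\{x_i\})>0$ for all $i<n$.
Consider two policies that play $y_1,\dots,y_{n-1}$
and differ only in playing $k$ or $l$ after the history $\sigma$.
Subtracting the two means of $g$ gives
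\[
  \int g(\sigma,(x,k))\,Q_k(\mathrm{d}x)=\int g(\sigma,(x,l))\,Q_l(\mathrm{d}x).
\]
Keeping the supports fixed, let $Q_k$ and $Q_l$ tend to point masses at arbitrary objects $x$ and $x'$.
We obtain $g(\sigma,(x,k))=g(\sigma,(x',l))$ for all $x,x'$ and $k\ne l$.
Hence $g$ does not depend on its last argument, and the inductive assumption applies.

Now fix a Borel set $B\subseteq\R^n$
and let $g(z_1,\dots,z_n)$ be the mean over $\omega$ of $(M_n-M_{n-1})1_B(M_0,\dots,M_{n-1})$.
It is finite, because each finite sequence of observations has positive probability
under some concept-stable distribution.
By the first part, $g=0$.
So $M$ is a martingale for each fixed sequence of observations,
and averaging over the observations gives the claim.
(For a signed $M$ the last step presumes integrability.
For a nonnegative $M$, the case relevant to testing, this is automatic, as its mean over $\omega$ is~1.)

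\section{Proof of Theorem~\ref{thm:inductive}}
\label{app:inductive}

We begin with the idea.
Interleaving uniform streams can create evidence
only to the extent that different label sequences explain the same outcome.
Consider a window of $L$ steps.
If the p-values did not depend on the order in which the entries arrive,
the expected number of explanations would be polynomial in $L$ rather than exponential.
They do depend on the order, but only through shifts by a few ranks.
We will erase the details affected by such shifts
and show that this hardly changes our ability to predict the labels.

Fix an integer $L\ge1$ and $\delta,\epsilon\in(0,1/2)$.
Since $\Delta_n$ is nondecreasing, it suffices to consider large multiples $n$ of $L$.
All estimates will be uniform over the choices allowed in the definition of $\Delta_n$.
We use only the first $2n$ entries of each stack.
For $t\le n$ put
\[
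  R_t:=\bigl(p_{k,i}:1\le k\le K,\ N_k(t)<i\le2n\bigr),
  \qquad
  D_t:=(N(t),P_1,\dots,P_t,R_t).
\]
For each value of $(Y_1,\dots,Y_t)$, the real coordinates of $D_t$ are a fixed permutation
of the $2Kn$ variables \eqref{eq:stack-p}.
So $D_t$ has a density $f_t\le K^t$
with respect to the product of Lebesgue measure and the counting measure on count vectors with sum $t$.
The numbers $\Psi_t:=\Expect\log f_t(D_t)$ are finite, and $\Psi_0=0$.
By data processing, the divergence of $(P_1,\dots,P_n)$ from uniformity is at most
\begin{equation}\label{eq:KL-Psi}
  \Psi_n+K\log(n+1).
\end{equation}

Fix a multiple $t<n$ of $L$.
Let $W:=(Y_{t+1},\dots,Y_{t+L})$, let $s$ range over $t,\dots,t+L-1$, and put
\[
  I_s:=(N(t),P_1,\dots,P_s,Y_{t+1},\dots,Y_s).
\]
We write $H$ for Shannon entropy.

\begin{lemma}\label{lem:entropy}
  $\Psi_{t+L}-\Psi_t=H(W\mid D_{t+L})-\sum_sH(Y_{s+1}\mid I_s,R_s)$.
\end{lemma}

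\begin{proof}
  For each value of $W$, the map $D_t\mapsto D_{t+L}$ shifts the counts and permutes the real coordinates.
  It is injective and preserves the reference measure.
  Hence $f_t(D_t)\Prob(W\mid D_t)=f_{t+L}(D_{t+L})\Prob(W\mid D_{t+L})$ a.s., and
  $\Psi_{t+L}-\Psi_t=H(W\mid D_{t+L})-H(W\mid D_t)$.
  Apply the chain rule to the last term,
  noting that $(D_t,Y_{t+1},\dots,Y_s)$ and $(I_s,R_s)$ determine each other.
\end{proof}

Consider a class $k$ of size $N=N_k(s)$.
Its \emph{placement} $G_k(s)=(g_1<\dots<g_N)$ lists the ranks of its $N$ revealed scores
among the first $2n$ scores of its stack; we set $g_0:=0$.
The placement is computed from $N$ and $R_s$ by the following \emph{deletion rule}:
start from $(1,\dots,2n)$ and, for $i=2n,2n-1,\dots,N+1$,
delete the $\lceil ip_{k,i}\rceil$th remaining term.
Let $G(s):=(G_1(s),\dots,G_K(s))$.

Given $\FFF_s$ and $G(s)$, the unrevealed entries of each stack
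take the remaining ranks in uniformly random order.
So the conditional distribution of $R_s$ depends only on $G(s)$.
As $I_s$ and $Y_{s+1}$ are $\FFF_s$-measurable,
\begin{equation}\label{eq:pi}
  \Prob(Y_{s+1}=k\mid I_s,R_s)=\pi_s(k\mid I_s,G(s))
\end{equation}
for some Markov kernel $\pi_s$, which we take to be defined for all values of its arguments.
Put $\bar\pi_s:=(1-\epsilon)\pi_s+\epsilon/K$.

The revealed scores of the class cut $[0,1]$ into \emph{gaps} numbered $1,\dots,N+1$ from the left.
The placement records how many unrevealed scores lie in each gap.
By \eqref{eq:stack-p}, if $N\ge1$ and one of the next $L$ entries of the stack lies in gap $j$,
its p-value $p$ satisfies
\begin{equation}\label{eq:shift}
  \Bigl|p-\frac{j-1}{N}\Bigr|\le\frac LN.
\end{equation}

Let $d:=\lceil2L/\delta\rceil$, and let $w$ be a large integer to be chosen in Lemma~\ref{lem:blank}.
For $1\le b\le N/w$, \emph{block} $b$ consists of the gaps $(b-1)w+1,\dots,bw$.
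To \emph{blank} it is to change the placement as if all unrevealed scores in the block lay in its last gap:
\begin{equation}\label{eq:blank}
  g_{(b-1)w+i}:=g_{(b-1)w}+i,
  \qquad 0<i<w.
\end{equation}

Let $c=(c_1,\dots,c_K)$ be a vector of nonnegative integers with sum at most $L$.
We say that $c$ is \emph{large at $s$} if $N_k(s)\ge\delta n$ whenever $c_k>0$.
It is \emph{safe at $s$} if, in addition, for each $k$,
each of the next $c_k$ p-values $p$ of stack $k$ satisfies
\begin{equation}\label{eq:safe}
  (b-1)w+d<N_k(s)\,p<bw-d
\end{equation}
for some block $b$ of that class.
If $c$ is safe, let $G^c(s)$ be $G(s)$ with all these blocks blanked;
otherwise let $G^c(s):=G(s)$.
Both safety and $G^c(s)$ are determined by $N(s)$ and $R_s$.

\begin{lemma}\label{lem:blank}
  There is $w=w(L,\delta,\epsilon)$ such that, for all sufficiently large $n$ and all $s$ and $c$:
  \begin{enumerate}
  \item[(a)] the probability that $c$ is large but not safe at $s$ is at most $\epsilon$;
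  \item[(b)] the distributions of $(Y_{s+1},I_s,G(s))$ and $(Y_{s+1},I_s,G^c(s))$
    are within $\epsilon$ in total variation.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Take parameters $a\in(0,1)$ and $M\ge1$, and consider one class.
  Call a block \emph{good} if it contains at most $M$ unrevealed scores
  and its last gap takes up at least a fraction $a$ of its length.
  Call a gap \emph{bad} if it is not in a good block
  or its number is within $d+L+1$ of a multiple of $w$.

  For deterministic $N$, the fractions taken up by the last gaps of the blocks
  are independent $\mathrm{Beta}(1,w-1)$ variables.
  Each is less than $a$ with probability at most $aw$.
  By Hoeffding's inequality and a union bound,
  the maximum over $N\le n$ of the number of blocks where this happens
  has mean at most $an+o(n)$.
  So, however $N=N_k(s)$ is chosen, the expected number of bad gaps is at most
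  \[
    w+\frac{2(d+L+2)n}{w}+\frac{2nw}{M}+wan+o(n).
  \]
  Given $\eta>0$, we can make this at most $\eta n$ for large $n$
  by choosing first $w$ and then $M$ and $a$.

  Let $m_j$ be the number of unrevealed scores in gap $j$.
  Revealing an entry cannot increase $\sum_jm_j^2$.
  At the deterministic size $N_0=\lceil\delta n\rceil$,
  two given unrevealed scores share a gap with probability $2/(N_0+2)$,
  so this sum has mean at most $2n+8n/\delta\le10n/\delta$.
  Given $\FFF_s$ and $G(s)$, a specified unrevealed entry lies in gap $j$
  with probability $m_j/(2n-N)\le m_j/n$.
  Let $E$ be the event that $c$ is large at $s$
  and, for some $k$, one of the next $c_k$ entries of stack $k$ lies in a bad gap.
  The Cauchy--Schwarz inequality gives
  \begin{equation}\label{eq:bad}
    \Prob(E)\le\frac Ln\sqrt{\eta n\cdot10n/\delta}=L\sqrt{10\eta/\delta}.
  \end{equation}
  Choose $\eta$ so that this is at most $\epsilon/2$.
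  If $c$ is large and $E$ does not occur, then by \eqref{eq:shift} $c$ is safe,
  and the blanked blocks are exactly the blocks containing these entries, all of them good.
  This proves (a).

  For (b), define $G'$ by blanking the good blocks that contain these entries when $c$ is large,
  and put $G':=G(s)$ otherwise.
  Then $G'=G^c(s)$ outside $E$.
  Condition on $\FFF_s$ and on the numbers of unrevealed scores
  in each block and in each gap outside the blocks, for all classes.
  This determines which blocks are good.
  The vectors of gap counts inside different blocks are now independent of each other,
  and independent of the allocation of the individual entries to blocks.
  Each good block is already blank with probability at least $\kappa:=a^M$.

  Treat the entries one at a time, conditioning also on the blocks of the entries already treated.
  The current placement still has independent blocks,
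  and a good block $b$ is blank with some probability $\theta_b\ge\kappa$.
  Independently of this placement, the next entry lies in the good block $b$
  with probability $\nu_b\le M/(n-L)$.
  So the distribution of the new placement has density
  \[
    1+\sum_{b\text{ good}}\nu_b\Bigl(\frac{1_{b\text{ is blank}}}{\theta_b}-1\Bigr)
  \]
  with respect to that of the current one.
  The variance of this density is at most $\sum_b\nu_b^2/\kappa\le M/(\kappa(n-L))$.
  Averaging over the blocks of the earlier entries and summing over the entries,
  we see that the conditional distributions of $G(s)$ and $G'$
  are within $L\sqrt{M/(\kappa(n-L))}$ in total variation.
  This is at most $\epsilon/2$ for large $n$, and (b) follows from \eqref{eq:bad}.
\end{proof}

We now assign a weight to each possible explanation $y=(y_{t+1},\dots,y_{t+L})$ of $D_{t+L}$.
From $D_{t+L}$ reconstruct $N(s)$, $I_s$, $R_s$, and $G(s)$ as they would be if $W$ were equal to $y$.
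Let $c(s)$ be the vector of label counts in $y_{s+1},\dots,y_{t+L}$.
With these reconstructed values, set
\begin{equation}\label{eq:weight}
  \phi(y):=\prod_s\bar\pi_s\bigl(y_{s+1}\bigm|I_s,G^{c(s)}(s)\bigr)
\end{equation}
if $c(s)$ is safe at $s$ for every $s$.
Otherwise, and in particular if a reconstructed count is negative, set $\phi(y):=0$.
The function $\phi$ is determined by $D_{t+L}$.
Let $B$ be the event $\phi(W)>0$.

\begin{lemma}\label{lem:count}
  $\Expect\bigl(1_B\sum_y\phi(y)\bigr)\le(L+1)^{K^2}$.
\end{lemma}

\begin{proof}
  Fix $c$ with sum $L$, and let $E_c$ be the event that $W$ has count vector $c$.
  On $B\cap E_c$ the vector $c$ is large at $t$,
  so we work on this $\FFF_t$-measurable event.
  Call the next $c_k$ entries of stack $k$ after time $t$ the \emph{cards} of \emph{colour} $k$.
  Let $\HHH$ be generated by $\FFF_t$, the unordered sets of cards of each colour,
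  and all later entries of the stacks.
  Given $\HHH$, the cards of each colour are in uniformly random order, independently for different colours.
  The policy draws cards $x_{t+1},x_{t+2},\dots$,
  and $E_c$ is the event that it makes $L$ draws without asking for an exhausted colour.
  On $E_c$, the values of $N(t+L)$, $R_{t+L}$, and $G(t+L)$ are determined by $\HHH$.

  On $E_c$ the sequences $y$ correspond bijectively to \emph{recolourings},
  that is, maps $\chi$ from the cards to $\{1,\dots,K\}$, via $y_{s+1}=\chi(x_{s+1})$.
  Fix $\chi$.
  We claim that, whenever $\phi(y)>0$, the arguments $I_s$ and $G^{c(s)}(s)$ in \eqref{eq:weight}
  are given by functions of $\HHH$, $\chi$, and $x_{t+1},\dots,x_s$ alone.
  In other words, the order of the undrawn cards does not matter.
  This is clear for $I_s$ and for the reconstructed counts.

  It remains to consider the blanked placement of a class $k$, of reconstructed size $N\le n$ at time $s$.
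  For a card $x$, let $u(x)$ be the fraction of the scores of its true colour revealed by time $t$
  that lie below its score.
  This number is determined by $\HHH$.
  By \eqref{eq:shift}, the p-value $p$ that $x$ receives when drawn satisfies
  $|Np-Nu(x)|\le L/\delta\le d$.
  So if $x$ is undrawn and $\chi(x)=k$,
  the block in \eqref{eq:safe} is $b(x):=\lceil Nu(x)/w\rceil$, whatever the order of the draws.

  The deletion rule produces the reconstructed $G_k(s)$ from $G_k(t+L)$
  by deleting one term for each such card.
  If there are $j\le L$ of them, the term deleted at step $i\in\{N+1,\dots,N+j\}$ of the rule
  has index in $G_k(t+L)$ between $\lceil ip\rceil$ and $\lceil ip\rceil+N+j-i$.
  This index lies in $[Np,Np+L+1]$,
  and so, by \eqref{eq:safe}, strictly between $(b(x)-1)w+d$ and $b(x)w$.
  Now take an index $m\in\{1,\dots,N\}$
  that is not strictly between $(b(x)-1)w$ and $b(x)w$ for any of these cards,
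  and let $\nu$ be the number of them with $b(x)w\le m$.
  Then $\nu$ deleted indices are less than $m$, and the others exceed $m+d\ge m+\nu$.
  Hence the $m$th term of $G_k(s)$ is the $(m+\nu)$th term of $G_k(t+L)$.
  All the other terms are overwritten by \eqref{eq:blank}.
  This proves the claim.

  Consequently, on $E_c$,
  \[
    \phi(y)\le\prod_s\rho_s(\chi(x_{s+1})),
  \]
  where each $\rho_s$ is a probability vector determined by $\HHH$, $\chi$, and $x_{t+1},\dots,x_s$.
  (Take $\rho_s$ uniform if the formulas above do not yield a legitimate argument of $\bar\pi_s$.)
  The true next label is determined by the same information.

  Let $m_{kl}$ be the number of undrawn cards with colour $k$ and $\chi$-value $l$.
  For the matrix $\mathbf m=(m_{kl})$ put $m_k:=\sum_lm_{kl}$ and
  \[
    \Phi(\mathbf m):=\frac{\prod_{k,l}m_{kl}!}{\prod_km_k!}.
  \]
  By backward induction, the conditional mean of $1_{E_c}$ times the product of the remaining factors $\rho_s$
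  is at most $\Phi(\mathbf m)$.
  Indeed, this is true when no cards remain.
  Suppose the next true label is $k$.
  If $m_k=0$, then $E_c$ fails.
  Otherwise, drawing a card with $\chi$-value $l$ has probability $m_{kl}/m_k$
  and multiplies $\Phi$ by $m_k/m_{kl}$, so the conditional mean is at most
  \[
    \sum_{l:m_{kl}>0}\frac{m_{kl}}{m_k}\,\rho_s(l)\,\frac{m_k}{m_{kl}}\,\Phi(\mathbf m)
    \le\Phi(\mathbf m).
  \]
  Exactly $1/\Phi(\mathbf m)$ recolourings have initial matrix $\mathbf m$.
  So each matrix with row sums $c$ contributes at most 1 to $\Expect(1_{B\cap E_c}\sum_y\phi(y))$.
  Over all $c$ there are at most $(L+1)^{K^2}$ matrices.
\end{proof}

Let us combine the three lemmas.
For the true values of all the variables, put
\[
  \ell_{s,c}:=\log\frac{\pi_s(Y_{s+1}\mid I_s,G(s))}{\bar\pi_s(Y_{s+1}\mid I_s,G^c(s))}.
\]
Since $0\le-\log\bar\pi_s\le\log(K/\epsilon)$ and $\bar\pi_s\ge(1-\epsilon)\pi_s$,
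Lemma~\ref{lem:blank}(b) gives
\[
  \Expect\ell_{s,c}\le\epsilon':=\epsilon\log(K/\epsilon)-\log(1-\epsilon).
\]
By \eqref{eq:pi}, the conditional mean of $\ell_{s,c}$ given $(I_s,R_s)$
is the Kullback--Leibler divergence between two distributions on the labels.
The conditional mean of its negative part is at most their total variation distance,
because $\log x\le x-1$.
Pinsker's and Jensen's inequalities therefore give $\Expect\ell_{s,c}^+\le\epsilon'+\sqrt{\epsilon'}$.
There are at most $C:=L(L+1)^K$ pairs $(s,c)$, and $-\log\pi_s\ge0$, so
\begin{equation}\label{eq:true-weight}
  \Expect\bigl(-1_B\log\phi(W)\bigr)
  \le\sum_sH(Y_{s+1}\mid I_s,R_s)+C(\epsilon'+\sqrt{\epsilon'}).
\end{equation}
Let $\zeta_t$ be the probability that $W$ contains a label $k$ with $N_k(t)<\delta n$.
By Lemma~\ref{lem:blank}(a), $1-\Prob(B)\le\zeta_t+C\epsilon$.

Let $\psi$ be the average of the uniform distribution on $\{1,\dots,K\}^L$
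and of $\phi/\sum_y\phi(y)$; take $\psi$ uniform if $\phi=0$.
As $\psi$ is determined by $D_{t+L}$, we have $H(W\mid D_{t+L})\le\Expect(-\log\psi(W))$.
Moreover,
\[
  -\log\psi(W)
  \le
  \log2+\log\Bigl(1+1_B\sum_y\phi(y)\Bigr)-1_B\log\phi(W)+(1-1_B)L\log K.
\]
Lemmas~\ref{lem:entropy} and~\ref{lem:count}, Jensen's inequality, and \eqref{eq:true-weight} now yield
\[
  \Psi_{t+L}-\Psi_t
  \le
  \log4+K^2\log(L+1)+(\zeta_t+C\epsilon)L\log K+C(\epsilon'+\sqrt{\epsilon'}).
\]
A window counted by $\zeta_t$ uses one of the first $\lceil\delta n\rceil$ entries of some stack,
so $\sum_t\zeta_t\le K\lceil\delta n\rceil$.
Summing over the $n/L$ windows and using \eqref{eq:KL-Psi},
\[
  \limsup_{n\to\infty}\frac{\Delta_n}{n}
  \le
  \frac{\log4+K^2\log(L+1)}{L}
  +(\delta KL+C\epsilon)\log K
  +\frac CL(\epsilon'+\sqrt{\epsilon'}).
\]
Let $\epsilon\to0$, then $\delta\to0$, and then $L\to\infty$.

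\section{Proof of Theorem~\ref{thm:linear}}
\label{app:linear}

We need two facts about a single stack.
The first is a case of the well-known quadratic strong law.

\begin{lemma}\label{lem:stack}
  Almost surely, for each $k$, as $m\to\infty$,
  \begin{gather}
    \sum_{i=1}^mV_{k,i}^2\sim\frac{\log m}{12},
    \label{eq:QSL}\\
    \sup_{m'>m}\biggl|V_{k,m'}-V_{k,m}-\sum_{i=m+1}^{m'}\frac{p_{k,i}-1/2}{i}\biggr|
    =O\Bigl(\frac{\log m}{m}\Bigr).
    \label{eq:tracking}
  \end{gather}
\end{lemma}

\begin{proof}
  Omit the index $k$.
  We have $\Expect V_i^2=1/(12i)$ and, for $i\le j$,
  $\operatorname{Cov}(V_i^2,V_j^2)=(i/j)^2\operatorname{Var}(V_i^2)=O(j^{-2})$.
  So the sum in \eqref{eq:QSL} has variance $O(\log m)$.
  Chebyshev's inequality and the Borel--Cantelli lemma prove \eqref{eq:QSL} along $m=\lceil\exp(r^2)\rceil$,
  and monotonicity extends it to all $m$.

  Put $\xi_i:=p_i-U_i+V_{i-1}$.
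  Then $(p_i-1/2)/i-(V_i-V_{i-1})=\xi_i/i$ and $\Expect\xi_i^2=O(1/i)$.
  By \eqref{eq:bias}, the conditional mean of $\xi_i$ given the earlier entries is $V_{i-1}/i$.
  These conditional means contribute $O(1/m)$ to $\sum_{i>m}\xi_i/i$.
  Doob's inequality for the remaining martingale shows that the supremum in \eqref{eq:tracking}
  has second moment $O(m^{-2})$.
  The Borel--Cantelli lemma gives \eqref{eq:tracking} for powers of 2,
  and the triangle inequality gives it for all $m$.
\end{proof}

Let $\sigma^2_{k,m}$ be the conditional mean of $(p_{k,m+1}-1/2)^2$ given $U_{k,1},\dots,U_{k,m}$.
By the Glivenko--Cantelli theorem, $\sigma^2_{k,m}\to1/12$ and $\mu_{k,m}\to0$ a.s.

We start with the upper bound.
Fix $\theta\in(0,1)$.
For $|x|\le|\lambda|/2\le1$, Taylor's formula gives
\[
  (1+x)^\theta\le1+\theta x-\frac{\theta(1-\theta)x^2}{2(1+|\lambda|/2)^2}.
\]
Define, with $\mu_{k,0}:=0$,
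\[
  \beta_{k,m}
  :=
  \max_{|\lambda|\le2}
  \biggl(\lambda\mu_{k,m}-\frac{(1-\theta)\lambda^2\sigma_{k,m}^2}{2(1+|\lambda|/2)^2}\biggr)
  \ge0.
\]
Then $S_n^\theta\exp\bigl(-\theta\sum_k\sum_{m<N_k(n)}\beta_{k,m}\bigr)$
is a nonnegative supermartingale in the filtration $(\FFF_n)$, and so is bounded a.s.
For large $m$ the maximum is attained at some $\lambda=O(|\mu_{k,m}|)$.
Hence $\beta_{k,m}\le(6+o(1))V_{k,m}^2/(1-\theta)$.
By \eqref{eq:QSL} and $N_k(n)\le n$,
\[
  \log S_n\le\Bigl(\frac{K}{2(1-\theta)}+o(1)\Bigr)\log n
  \quad\text{a.s.}
\]
Letting $\theta\to0$ along a sequence proves the upper bound.

For the lower bound, take the policy and the gambler of Section~\ref{sec:examples}.
Implied constants may depend on $K$ and, in almost sure statements, on the realization.
Consider an epoch, with $t=t_r$.

First we check that the steering succeeds.
The steps \eqref{eq:step} are at most $1/t$ in absolute value.
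If stage $i$ ends with $\gamma_i$ farther than $1/t$ from $h\mathbb{Z}$,
then all its rounds were swapped and $\gamma_i$ never crossed $h\mathbb{Z}$.
This implies
\[
  \biggl|\sum_{j=4^it+1}^{2\cdot4^it}\frac{p^\circ_{i,2j}-p^\circ_{i+1,j}}{j}\biggr|\le h.
\]
This sum is defined by the stacks alone.
Its terms are independent, centred, and bounded by $1/t$, and its variance is of order $1/t$.
By the Berry--Esseen theorem, the event has probability $O(h\sqrt t+t^{-1/2})=O(1/\log t)$.
Since $\sum_r1/\log t_r<\infty$, almost surely only finitely many stages fail.

Next, at all times $n$ of the epoch that are not inside a round,
\begin{equation}\label{eq:invariant}
  V(n)=\hat V(n)+\Gamma+O\Bigl(\frac{\log t}{t}\Bigr).
\end{equation}
Indeed, by \eqref{eq:tracking}, $V(n)-V(Kt)$ agrees up to this error
with the sum \eqref{eq:V-hat} formed with the true labels and sizes.
The true and nominal sums differ only in swapped rounds,
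and round $j$ of stage $i$ contributes exactly $(p_{i,2j}-p_{i+1,j})v_i/j$ to their difference.
Replacing $p$ by $p^\circ$, as in \eqref{eq:step}, costs $O(\sum_{j>t}j^{-2})=O(1/t)$ in total.

Let $q^*$ be obtained by rounding each $\gamma_i$ to $h\mathbb{Z}$ at the start of the betting phase.
In all sufficiently late epochs, \eqref{eq:invariant} gives
$\hat V(n)+q^*=V(n)+O(t^{-1}\log t)$ throughout that phase.
By the law of the iterated logarithm, $q^*$ is then among the candidates \eqref{eq:list},
of which there are $O((\log t)^{2K})$.
Let $\lambda^*_s$ be the bet prescribed by $q^*$ at step $s$, and $\lambda_s^*:=0$ outside betting phases.
This sequence is predictable in $(\FFF_s)$.
Only $O(\log\log n)$ epochs begin by time $n$, so
\begin{equation}\label{eq:oracle}
  \log S_n\ge\sum_{s\le n}\log\bigl(1+\lambda^*_s(P_s-1/2)\bigr)-O\bigl((\log\log n)^2\bigr).
\end{equation}

Write $V^*_s$ for the $Y_s$th standard coordinate of $V(s-1)$ if $s$ is in a betting phase,
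and put $V_s^*:=0$ otherwise.
The terms of \eqref{eq:QSL} missed in epoch $r$ are those with $t_r\le i<4^{K+1}t_r$.
Their sum has mean $O(1)$, and so is $O(r^2)$ a.s.\ by the Borel--Cantelli lemma.
In total they contribute $O((\log\log n)^3)$.
All class sizes at time $n$ are of order $n$, so \eqref{eq:QSL} gives
\[
  \sum_{s\le n}(V^*_s)^2\sim\frac K{12}\log n.
\]
In late epochs the truncation is inactive and $\lambda^*_s=-12V^*_s+O(t^{-1}\log t)$.
An epoch has $O(t^{3/2})$ steps, so the squares of these errors have a finite sum over all epochs.
Let $\mu^*_s:=\Expect(P_s-1/2\mid\FFF_{s-1})$.
By \eqref{eq:bias} and the Cauchy--Schwarz inequality,
\[
  \sum_{s\le n}(\lambda^*_s)^2\sim12K\log n,
  \qquad
  \sum_{s\le n}\lambda^*_s\mu^*_s\sim K\log n.
\]

Since $\lambda_s^*\to0$ and $\sigma^2_{k,m}\to1/12$,
the $s$th term of the sum in \eqref{eq:oracle} has conditional mean
$\lambda^*_s\mu^*_s-(1+o(1))(\lambda^*_s)^2/24$.
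These means add up to $(K/2+o(1))\log n$.
The conditional variances are $O((\lambda^*_s)^2)$ and add up to $O(\log n)$.
By the strong law for square-integrable martingales,
the sum differs from the sum of its conditional means by $o(\log n)$ a.s.
Therefore $\liminf(\log S_n)/\log n\ge K/2$ a.s., which matches the upper bound.
\end{document}
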